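# Batch Reinforcement Learning without Q\* Approximation: What Importance Weights Can Do

Claude

*Autonomous unpublished manuscript*

## Abstract

The MABO algorithm of Xie and Jiang [2020] learns a near-optimal policy from batch data when one class contains $Q^\star$ and the $\ell_1$-span of a second class contains the importance weights of the candidate policies. We show that the first class is unnecessary. Given the initial distribution, a new algorithm matches the leading term of MABO's bound, including its constant, with no value-function class and no bound on the range of the weights. If the weights are mixtures of bounded nonnegative functions, a second algorithm lowers the sample complexity from quadratic to linear in the horizon. It needs coverage of the comparator alone once the class represents clipped weights. Lower bounds show that both rates are optimal even when $Q^\star$ is realizable, and that the factor of horizon between signed spans and mixtures is unavoidable.

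## 1 Introduction

We study policy optimization in batch reinforcement learning (RL) with general function approximation. Coverage and realizability of $Q^\star$ do not suffice for this problem [Foster et al., 2022], so positive results assume more. The MSBO algorithm assumes Bellman completeness. The MABO algorithm of Xie and Jiang [2020] instead assumes that marginalized importance weights lie in the span of a class $\mathcal W$, and it pays only $\ln|\mathcal W|$ for the entire span. Write $H=1/(1-\gamma)$ and measure losses in units of the largest possible value. The guarantee of MABO leaves four issues.

**(A) Value-Function Realizability.** Even with perfect weights and infinite data, the bound contains the approximation error of a class $\mathcal Q$. *Can we discard $\mathcal Q$ and keep both the span and the $n^{-1/2}$ rate?*

**(B) Range of the Weights.** One term of the bound grows with the largest value taken by any function in $\mathcal W$. *Are second moments enough?*

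**(C) Dependence on Horizon.** MSBO and MABO use order $H^2/\varepsilon^2$ samples, against $H/\varepsilon^2$ in tabular problems. Xi and Xie [2026] recently proved that $H^2$ is necessary under the assumptions of MSBO. *What is the right power under assumptions on the weights?*

**(D) Coverage of All Policies.** MABO needs data that covers every candidate policy. *Can an algorithm with no value class be pessimistic, at the optimal rate?*

We answer these questions with two algorithms that construct their own value functions from $\mathcal W$. The first, DABO, resolves (A) and (B) (Theorem 3). The second, P-DABO, attains $H/\varepsilon^2$ for nonnegative mixtures and resolves (D) up to a logarithm (Theorem 4). Theorem 7 completes the answer to (C): for signed spans, $H^2/\varepsilon^2$ is necessary even if $\mathcal W$ is bounded and $Q^\star$ is one of two known functions.

**Table 1.** Samples sufficient for loss $\varepsilon$, up to constants. Here $L$ is the logarithm of the class sizes over $\delta$, and $B$ bounds the functions in $\mathcal W$. The other symbols are defined in Sections 2 and 6.

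| Algorithm | Value class | Requirement on helper class | Policies covered | Samples |
|---|---|---|---|---|
| MSBO | $Q^\star\in\mathcal Q$ | Bellman completeness | all | $H^2C_{\rm eff}L/\varepsilon^2$ |
| MABO | $Q^\star\in\mathcal Q$ | weights in $\mathrm{sp}(\mathcal W)$ | all | $H^2C_{{\rm eff},\mathcal W}L/\varepsilon^2+HC_{\infty,\mathcal W}L/\varepsilon$ |
| DABO | none | weights in $\mathrm{sp}(\mathcal W)$ | all | $H^2C_{{\rm eff},\mathcal W}L/\varepsilon^2$ |
| P-DABO (a) | none | weights in $\mathrm{mix}(\mathcal W)$ | all | $HBL/\varepsilon^2$ |
| P-DABO (b) | none | clipped weights in $\mathrm{mix}(\mathcal W)$ | comparator | $\tilde O(HBL/\varepsilon^2)$ |

## 2 Preliminaries

### 2.1 Markov Decision Processes (MDPs)

Let $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ be a discounted MDP with finitely many states and actions, and write $x=(s,a)$. We scale rewards to $[0,1-\gamma]$, so that values lie in $[0,1]$. For general rewards, multiply all losses by $V_{\max}$.

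Put $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. A stationary policy $\pi$ has Q-function $Q^\pi$ and return $J(\pi)=\mathbb E_{d_0}[Q^\pi(s,\pi)]$. Its normalized occupancy $d_\pi$ is the fixed point of the flow operator
$$(\Phi_\pi d)(s,a)=\pi(a|s)\Big[(1-\gamma)d_0(s)+\gamma\sum_x d(x)P(s|x)\Big].$$
The Bellman optimality operator is $\mathcal T$, and its fixed point is $Q^\star$.

### 2.2 Batch Policy Optimization

**Setup.** We observe $n$ i.i.d. tuples $(x_t,r_t,s_t')$ with $x_t\sim\mu$, $r_t=R(x_t)$ and $s'_t\sim P(\cdot|x_t)$. The distribution $\mu$ is unknown and need not have full support. We take $d_0$ as known; samples from it also suffice (Section 7.3).

**Function Approximation.** We are given a finite policy class $\Pi$ and a finite class $\mathcal W\subset\mathbb R^{\mathcal S\times\mathcal A}$. Define
$$\mathrm{sp}(\mathcal W)=\Big\{\sum_{v\in\mathcal W}\alpha_vv:\ \sum_v|\alpha_v|\le1\Big\},\qquad \mathrm{mix}(\mathcal W)=\Big\{\sum_{v\in\mathcal W}\alpha_vv:\ \alpha\ge0,\ \sum_v\alpha_v\le1\Big\}.$$

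**Marginalized Importance Weights.** A weight of $\pi$ is a function $w_\pi$ with $d_\pi=\mu w_\pi$. We set
$$C_{\rm eff}=\max_{\pi\in\Pi}\mathbb E_\mu[w_\pi^2],\qquad C_{{\rm eff},\mathcal W}=\max_{v\in\mathcal W}\mathbb E_\mu[v^2],\qquad C_{\infty,\mathcal W}=\max_{v\in\mathcal W}\|v\|_\infty.$$

**The Guarantee of MABO.** Let $\Pi$ consist of the greedy policies of a class $\mathcal Q\subset[0,1]^{\mathcal S\times\mathcal A}$, and let $L_{\mathcal Q}=\ln(2|\mathcal Q||\mathcal W|/\delta)$. Theorem 8 of Xie and Jiang [2020] states that, with probability $1-\delta$, MABO's loss against the best policy in $\Pi$ is at most
$$2H\left(\varepsilon_{\mathcal Q}+\varepsilon_{\mathcal Q,\mathcal W}+2\sqrt{\frac{2C_{{\rm eff},\mathcal W}L_{\mathcal Q}}{n}}+\frac{4C_{\infty,\mathcal W}L_{\mathcal Q}}{3n}\right),\tag{1}$$
where
$$\varepsilon_{\mathcal Q}=\min_{Q\in\mathcal Q}\max_{v\in\mathcal W}|\langle\mu v,\mathcal TQ-Q\rangle|,\qquad\varepsilon_{\mathcal Q,\mathcal W}=\max_{\pi\in\Pi}\min_{w\in\mathrm{sp}(\mathcal W)}\max_{Q\in\mathcal Q}|\langle d_\pi-\mu w,\mathcal TQ-Q\rangle|.$$

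**Additional Notations.** Here $\langle d,f\rangle=\sum_xd(x)f(x)$, and $\|\cdot\|_1$ is the unweighted $\ell_1$ norm. For any $d\ge0$, normalized or not, $\mathbb E_d$ integrates $x$ against $d$, with $r=R(x)$ and $s'\sim P(\cdot|x)$. When $\pi$ is fixed, the temporal difference of $Q$ is $\Delta_Q=r+\gamma Q(s',\pi)-Q(x)$.

## 3 Related Work

**Value and Weight Classes.** Much of the work after MABO weakens its coverage assumption [Jiang and Huang, 2020; Zhan et al., 2022; Chen and Jiang, 2022; Uehara et al., 2023; Liu et al., 2026]. These results need a weight function for only one policy. They keep a realizable value class and add a further condition, such as an action gap, regularization, or realizability of the values of all policies. We keep MABO's requirement of one weight per policy and remove the value class. Neither set of assumptions implies the other.

**Weights without Values.** Two works are closest to ours. Huang et al. [2023] optimize policies in low-rank MDPs with density features. They introduce recursively clipped occupancies, which we adopt, and they rely on a completeness property supplied by the low-rank structure.

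Van der Laan and Kallus [2026] show that realizability of the weight alone suffices for policy *evaluation*, using a convex class of bounded log-ratios. They also obtain conservative values by stopping at pairs flagged by a coverage classifier. The principle that weights can replace values is therefore not new here.

Both works estimate the weight. For the convex hull of a large dictionary this is costly: even in regression, the minimax $L_2$ error is of order $(\ln|\mathcal W|/n)^{1/4}$ [Tsybakov, 2003]. We obtain $n^{-1/2}$ rates because we never estimate a weight.

**Horizon Dependence.** The tabular rate comes from the law of total variance [Azar et al., 2013]. Xi and Xie [2026] extend it to function approximation with a generative model, using a total-variance inequality with an absolute Bellman residual. They show that it does not extend to batch data under completeness, and they set MABO's assumptions aside. Our Lemma 1(ii) is a version of their inequality that keeps the sign of the residual, so it can be used with a single transition per pair.

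**Defensive Forecasting.** Lemma 2 applies defensive forecasting [Vovk et al., 2005] to bootstrapped targets, with the multiplicative update of Cesa-Bianchi et al. [2007]. In one-step problems, predictors whose residuals are uncorrelated with a class are called multiaccurate [Hébert-Johnson et al., 2018], and Kim et al. [2022] use them to correct covariate shift. DABO can be viewed as a sequential counterpart of that method.

## 4 Telescoping and Defensive Critics

Two lemmas drive both algorithms. Proofs omitted from the main text are in Appendix A. The first lemma extends the evaluation identity of Xie and Jiang [2020, Lemma 1] to flows that lose mass, and adds a second-moment bound.

**Lemma 1 (Telescoping with leaks).** *Let $d\ge0$ satisfy $\ell:=\Phi_\pi d-d\ge0$. Then $\|\ell\|_1\le1/H$, and every $Q\in[0,1]^{\mathcal S\times\mathcal A}$ satisfies*

*(i) $\ \big(\mathbb E_{d_0}[Q(s,\pi)]-J(\pi)\big)/H=\langle\ell,Q-Q^\pi\rangle-\mathbb E_d[\Delta_Q]$;*

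*(ii) $\ \mathbb E_d[\Delta_Q^2+2Q\Delta_Q]\le1/H$.*

For $d=d_\pi$ the leak $\ell$ vanishes. By (i), any $Q$ with a small average temporal difference under $d_\pi$ then evaluates $\pi$ accurately, however far it is from $Q^\pi$. We now construct such functions.

A *bet* is a function $g(x,q)\in[-\frac12,\frac12]$ that is affine in $q\in[0,1]$. Given $\pi$ and a finite indexed family $\mathcal G$ of bets, the **defensive critic** starts from $K_0(g)=1$ and repeats the following for $t=1,\dots,n$.

1. Put $F_t(x,q)=\sum_{g\in\mathcal G}K_{t-1}(g)g(x,q)$. For every $x$, define
$$Q_t(x)=\begin{cases}0&\text{if }F_t(x,0)\le0,\\ 1&\text{if }F_t(x,0)>0\text{ and }F_t(x,1)\ge0,\\ \text{the root of }F_t(x,\cdot)&\text{otherwise.}\end{cases}$$
2. Read the $t$-th tuple and compute $\Delta_t=r_t+\gamma Q_t(s_t',\pi)-Q_t(x_t)$.
3. Set $K_t(g)=K_{t-1}(g)\big(1+g(x_t,Q_t(x_t))\Delta_t\big)$.

The function $Q_t$ depends only on the first $t-1$ tuples, and $|\Delta_t|\le1$.

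**Lemma 2 (No bet wins).** *For every data sequence and every $g\in\mathcal G$,*
$$\sum_{t=1}^n\ln\big(1+g(x_t,Q_t(x_t))\Delta_t\big)\le\ln|\mathcal G|.$$

*Proof.* In round $t$, the sum $\sum_gK(g)$ changes by $F_t(x_t,Q_t(x_t))\Delta_t$. The target $r_t+\gamma Q_t(s'_t,\pi)$ lies in $[0,1]$. So in the first case of Step 1 we have $F_t\le0\le\Delta_t$, in the second $\Delta_t\le0\le F_t$, and in the third $F_t=0$. The sum therefore never increases. Its terms are positive, so $K_n(g)\le|\mathcal G|$. ∎

The proof uses only the range of the target. This is why bootstrapping causes no difficulty, even though the target depends on $Q_t$ itself.

## 5 Defensive Average Bellman Optimization (DABO)

Let $C\ge C_{{\rm eff},\mathcal W}$ be positive, and put $L=\ln(2|\Pi||\mathcal W|/\delta)$ and $\eta=\sqrt{L/(2Cn)}$. For each $\pi\in\Pi$, DABO runs the defensive critic with the bets
$$g_{v,\sigma}(x,q)=\mathrm{clip}(\sigma\eta v(x)),\qquad v\in\mathcal W,\ \sigma\in\{\pm1\},$$
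where $\mathrm{clip}$ is the projection onto $[-\frac12,\frac12]$. It returns
$$\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi),\qquad\hat J(\pi)=\frac1n\sum_{t=1}^n\mathbb E_{d_0}[Q_t(s,\pi)].$$

**Theorem 3 (Error bound of DABO).** *With probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)\le2H\left(\varepsilon_{\mathcal W}+2\sqrt{\frac{2C\ln(2|\Pi||\mathcal W|/\delta)}{n}}\right),$$
*where $\varepsilon_{\mathcal W}=\max_{\pi\in\Pi}\min_{w\in\mathrm{sp}(\mathcal W)}\|d_\pi-\mu w\|_1$.*

### 5.1 Error Terms

Take $\Pi$ to be the greedy policies of $\mathcal Q$, so that $|\Pi|\le|\mathcal Q|$, and take $C=C_{{\rm eff},\mathcal W}$. Under MABO's assumption that the weights lie in $\mathrm{sp}(\mathcal W)$, both $\varepsilon_{\mathcal W}$ and $\varepsilon_{\mathcal Q,\mathcal W}$ vanish. Theorem 3 then gives Eq. (1) with its first and last terms deleted.

When the weights are misspecified, we measure the error in $\ell_1$, which can exceed $\varepsilon_{\mathcal Q,\mathcal W}$. Proposition 8 shows that some such change is necessary.

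### 5.2 Concentrability Coefficient

Only second moments of $\mathcal W$ enter the bound, and they need not be known. One can include the bets for all $\eta\in\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. Theorem 3 then holds with $C=\max\{1,C_{{\rm eff},\mathcal W}\}$, after adding $\ln(2+\log_2n)$ to the logarithm and multiplying the statistical term by $1.07$.

### 5.3 Proof Sketch

Fix $\pi$ and its best approximating weight $w=\sum_v\alpha_vv$. Averaging the inequalities of Lemma 2 with coefficients $|\alpha_v|$ controls the temporal differences weighted by $w$. This step is deterministic, so it needs no union bound over the span. One martingale inequality per policy passes to population averages, and Lemma 1(i) converts these into evaluation errors.

## 6 Pessimistic DABO (P-DABO)

Suppose now that $\mathcal W\subset[0,B]^{\mathcal S\times\mathcal A}$, and fix a level $C\in[1,B]$.

Policies that are not covered have no bounded weights, so we use a discounted version of the clipped occupancy of Huang et al. [2023]. The map $d\mapsto\min\{C\mu,\Phi_\pi d\}$ is monotone and is a $\gamma$-contraction in $\ell_1$. Let $\bar d_\pi$ be its fixed point. Iterating from zero shows that $0\le\bar d_\pi\le\Phi_\pi\bar d_\pi\le d_\pi$.

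Put $\ell_\pi=\Phi_\pi\bar d_\pi-\bar d_\pi$ and $\bar w_\pi=\bar d_\pi/\mu$, with $\bar w_\pi=C$ where $\mu=0$. Then $\bar w_\pi=C$ wherever $\ell_\pi>0$. If $d_\pi\le C\mu$, then $\ell_\pi=0$ and $\bar w_\pi$ is an ordinary weight. The approximation error is
$$\bar\varepsilon_{\mathcal W}=\max_{\pi\in\Pi}\ \min_{w\in\mathrm{mix}(\mathcal W),\ w\le C}\ \big\langle\mu+\ell_\pi/C,\ |w-\bar w_\pi|\big\rangle .$$

P-DABO uses a finite family $\mathcal U$ of *stop sets* $U\subseteq\mathcal S\times\mathcal A$, and the parameters
$$D=B\ln(2|\mathcal W|)+C\ln\frac{4|\Pi||\mathcal U|}{\delta},\qquad\kappa=\sqrt{\frac{13HD}{n}},\qquad\eta=\frac{\kappa}{13B}.$$
If $\kappa>\frac12$, it returns any policy. Otherwise, for each pair $(\pi,U)$ it runs the defensive critic with the bets
$$g_{v,\sigma}(x,q)=\eta\,v(x)\,\mathbf 1[x\notin U]\,(\sigma-2\kappa q),\qquad v\in\mathcal W,\ \sigma\in\{\pm1\}.$$
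It returns
$$\hat\pi\in\arg\max_{\pi\in\Pi}\min_{U\in\mathcal U}\hat J(\pi,U),\qquad\hat J(\pi,U)=\frac1n\sum_{t=1}^n\Big(\mathbb E_{d_0}[Q_t(s,\pi)]+\frac{HC}2\mathbf 1[x_t\in U]\Delta_t\Big).$$

The stop sets require no further modeling assumption. With $k=\lceil134(B/C)\ln(2Cn)\rceil$, we build them from $\mathcal W$:
$$\mathcal U_{\mathcal W}=\Big\{\big\{x:\tfrac1k\textstyle\sum_{i=1}^kv_i(x)\ge\tfrac{5C}8\big\}\ :\ v_1,\dots,v_k\in\mathcal W\cup\{0\}\Big\}.$$

**Theorem 4 (Error bound of P-DABO).** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $\mathcal U=\{\emptyset\}$ and $d_\pi\le C\mu$ for all $\pi\in\Pi$, then*
$$\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)\le19\sqrt{HD/n}+8H\bar\varepsilon_{\mathcal W}.$$

*(b) If $\mathcal U=\mathcal U_{\mathcal W}$, then, with no coverage assumption, every $\pi\in\Pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le19\sqrt{HD/n}+8H\bar\varepsilon_{\mathcal W}+2H\big\|(d_\pi-\tfrac C2\mu)_+\big\|_1.$$
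*In this case $D=O\big(B\ln(2|\mathcal W|)\ln(2Cn)+C\ln(|\Pi|/\delta)\big)$.*

### 6.1 Error Terms and Expressivity

The last term in (b) vanishes for every comparator with $d_\pi\le\frac C2\mu$. The other policies may leave the support of the data altogether.

Mixtures arise naturally in latent-variable models. Suppose $d_0$ and all rows of $P$ are convex combinations of the members of a known finite set $\mathcal N\subset\Delta(\mathcal S)$, with arbitrary unknown coefficients. Then every state occupancy is also such a combination. If $\mu$ is known and positive, the functions $\nu(s)\pi(a|s)/\mu(s,a)$, for $\nu\in\mathcal N$ and $\pi\in\Pi$, form a class whose mixtures contain all the weights. For a given $B$, our bound depends on the number of latent states only through $\ln|\mathcal N|$.

### 6.2 Horizon Dependence

Taking $C=B$ in part (a), and solving for $n$ in both parts, gives the following.

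**Corollary 5 (Sample complexity of P-DABO).** *Let $\varepsilon\in(0,1)$. If every $\pi\in\Pi$ has a weight in $\mathrm{mix}(\mathcal W)$, then loss $\varepsilon$ is achieved with probability $1-\delta$ from*
$$n=O\!\left(\frac{B\ln(2|\Pi||\mathcal W|/\delta)}{(1-\gamma)\varepsilon^2}\right)$$
*samples. If only $\bar\varepsilon_{\mathcal W}=0$ is assumed, the same holds against all $\pi\in\Pi$ with $d_\pi\le\frac C2\mu$, up to a logarithmic factor in $n$.*

This saves a factor of $H$ over Corollary 9 of Xie and Jiang [2020] when both are stated in terms of $B$. There is no burn-in term.

### 6.3 Proof Sketch

The term $-2\kappa q$ in the bets is responsible for the horizon. Concentration charges us $\kappa w\Delta^2$ per sample, and this term adds $2\kappa wQ\Delta$. By Lemma 1(ii), their sum has mean at most $\kappa/H$.

The stop sets are responsible for pessimism. On $U$ the critic is zero, so $\Delta_t\ge0$ there, and the estimate replaces the unknown weight by $C/2$. For a covered policy this can only raise the estimate, whatever $U$ is. For an arbitrary policy, consider a set $U$ lying between $\{\bar w_\pi=C\}$ and $\{\bar w_\pi\ge C/2\}$. The replacement now lowers the estimate, and all leaked mass receives value zero. Maurey's sampling argument [Pisier, 1981] shows that $\mathcal U_{\mathcal W}$ contains such a set, up to error $1/n$.

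## 7 Further Comparisons and Discussions

Below, $c$ and $c'$ are positive universal constants. The lower bounds apply to algorithms that know $d_0$, $\mathcal Q$ and $\mathcal W$ and may output any policy. The class $\Pi$ consists of the greedy policies of $\mathcal Q$. The proofs are in Appendix B.

### 7.1 Statistical Rates

A standard construction shows that realizability of $Q^\star$ would not improve either of our rates.

**Proposition 6.** *Let $\gamma\ge\frac12$, $C\ge8$ and $m,n\ge1$. Consider problems with $Q^\star\in\mathcal Q$, $|\mathcal Q|=2^m$, a nonnegative class $\mathcal W$ of size $2^{m+1}$, and all weights in $\mathrm{mix}(\mathcal W)$. Every algorithm suffers, with probability at least $1/7$,*

*(a) loss at least $c\min\{1,H\sqrt{Cm/n}\}$ on some such problem with $C_{{\rm eff},\mathcal W}\le C$;*

*(b) loss at least $c\min\{1,\sqrt{HCm/n}\}$ on some such problem with $C_{\infty,\mathcal W}\le C$.*

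At constant confidence, Theorems 3 and 4(a) are thus optimal up to constants in $H$, $n$, their coverage coefficient and $\ln(|\Pi||\mathcal W|)$.

### 7.2 Signed Spans versus Mixtures

Proposition 6 leaves open whether boundedness of $\mathcal W$ is enough for the better horizon. It is not.

**Theorem 7 (Signs cost a factor of horizon).** *Let $\gamma\ge\frac12$, $C\ge32$, $n\ge1$ and $N\ge(2n)^{c'}$. For every algorithm there is a problem with $Q^\star\in\mathcal Q$, $|\mathcal Q|=2$, $|\mathcal W|\le N$, $\max\{C_{{\rm eff},\mathcal W},C_{\infty,\mathcal W}\}\le C$ and all weights in $\mathrm{sp}(\mathcal W)$, on which, with probability at least $1/3$, the loss is at least*
$$c\min\left\{1,\ H\sqrt{\frac{C\ln N}{n\ln(2n)}}\right\}.$$

Under MABO's assumptions with bounded $\mathcal W$, the optimal sample complexity is therefore quadratic in $H$, up to logarithms. It becomes linear when the representation involves no cancellation. The theorem also shows that $\ln|\mathcal W|$ belongs in the leading term, up to a factor of $\ln n$, even with two policies.

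The data distribution in the proof lacks full support. Mixing in a small uniform component restores full support, at an arbitrarily small approximation error.

### 7.3 Assumptions and Limitations

For misspecified weights, Eq. (1) and Theorem 3 are incomparable, because $\varepsilon_{\mathcal Q,\mathcal W}$ tests the weights only against the Bellman errors of $\mathcal Q$. No algorithm can keep this weaker error measure while dropping $\varepsilon_{\mathcal Q}$.

**Proposition 8.** *Let $\gamma\ge\frac56$. For every $n$ and every algorithm, there is a problem with $|\mathcal Q|=2$, $|\mathcal W|=5$, $C_{\infty,\mathcal W}\le32$ and $\varepsilon_{\mathcal Q,\mathcal W}=0$ on which the loss against $\Pi$ is at least $1/48$ with probability at least $1/3$.*

Unlike MABO, our algorithms use $d_0$. Some access to it is needed without realizability, since the best policy in $\Pi$ can depend on $d_0$ while the data does not. One may replace $\mathbb E_{d_0}$ in round $t$ by a fresh draw from $d_0$. By the Azuma–Hoeffding inequality, with probability $1-\delta$ this changes every estimate by at most $\sqrt{\ln(2|\Pi||\mathcal U|/\delta)/(2n)}$, with $|\mathcal U|=1$ for DABO.

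With sampled initial states, each critic takes one pass over the data and $O(n|\mathcal W||\mathcal A|)$ time. However, both algorithms enumerate $\Pi$, and Theorem 4(b) also enumerates up to $(|\mathcal W|+1)^k$ stop sets. Finally, Theorem 4(b) removes coverage of all policies but still asks $\mathcal W$ to represent a clipped weight for each of them.

## 8 Conclusions

A class whose span contains the importance weights supports batch policy optimization at MABO's rate without any value-function class. Nonnegative mixtures also give the tabular dependence on horizon and allow pessimism under partial coverage, whereas signed spans require an extra factor of horizon. Avoiding the enumeration of policies and stop sets remains open.

---

# Appendix

## A Detailed Proofs

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ tuples. For one run of the critic, write
$$\overline{\mathbb E}_d[\phi(Q,\Delta)]=\frac1n\sum_{t=1}^n\mathbb E_d[\phi(Q_t,\Delta_{Q_t})],$$
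where $Q_t$ is held fixed inside each expectation.

**Lemma 9.** *Let $X_t,Y_t$ be bounded adapted variables with $e^{-Y_t}\le1-X_t$. With probability at least $1-\delta'$,*
$$\sum_{t=1}^n\mathbb E_{t-1}X_t\le\sum_{t=1}^nY_t+\ln(1/\delta').$$

*Proof.* We have $\mathbb E_{t-1}e^{-Y_t}\le e^{-\mathbb E_{t-1}X_t}$. Hence $\exp\sum_{i\le t}(\mathbb E_{i-1}X_i-Y_i)$ is a supermartingale starting at one. Apply Markov's inequality. ∎

### Proof of Lemma 1

By the definition of $\Phi_\pi$, every function $f$ satisfies
$$\langle\ell,f\rangle=\mathbb E_{d_0}[f(s,\pi)]/H+\mathbb E_d[\gamma f(s',\pi)-f(x)].\tag{2}$$
Taking $f=1$ gives $\|\ell\|_1+\|d\|_1/H=1/H$. Taking $f=Q-Q^\pi$ gives (i), because $\Delta_{Q^\pi}$ has mean zero given $x$.

For (ii), convexity of the square and $r\le1-\gamma$ give
$$\Delta_Q^2+2Q\Delta_Q=(r+\gamma Q(s',\pi))^2-Q(x)^2\le(1-\gamma)+\gamma(Q^2)(s',\pi)-Q(x)^2.$$
By Eq. (2) with $f=Q^2$, the integral of the right side against $d$ is at most $\|d\|_1/H+\langle\ell,Q^2\rangle\le1/H$. ∎

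The first equality above also shows that $|\Delta_Q^2+2Q\Delta_Q|\le1$.

### Proof of Theorem 3

Fix $\pi$ and a sign $\sigma$. Choose $w=\sum_v\alpha_vv\in\mathrm{sp}(\mathcal W)$ with $\|d_\pi-\mu w\|_1\le\varepsilon_{\mathcal W}$. This choice does not depend on the data. Define
$$u_{v,t}=\sigma\,\mathrm{sgn}(\alpha_v)\,\eta v(x_t),\qquad z_{v,t}=\mathrm{clip}(u_{v,t})\Delta_t,\qquad Y_t=\sum_v|\alpha_v|\ln(1+z_{v,t}).$$
By Lemma 2, $\sum_tY_t\le\ln(2|\mathcal W|)$.

For $|z|\le\frac12$ we have $(1+z)^{-1}\le1-z+2z^2$. Jensen's inequality, with the remaining mass $1-\sum_v|\alpha_v|$ placed on $z=0$, gives
$$e^{-Y_t}\le1-\sum_v|\alpha_v|(z_{v,t}-2z_{v,t}^2).$$

Next, $z=\mathrm{clip}(u)\Delta$ and $|\Delta|\le1$ imply $z-2z^2\ge u\Delta-2u^2$. This is immediate for $|u|\le\frac12$. For $|u|>\frac12$,
$$z-2z^2\ge u\Delta-(|u|-\tfrac12)-\tfrac12\ge u\Delta-2u^2.$$
Thus $e^{-Y_t}\le1-X_t$, where
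$$X_t=\sigma\eta w(x_t)\Delta_t-2\eta^2\sum_v|\alpha_v|v(x_t)^2.$$

Apply Lemma 9 with $\delta'=\delta/|\Pi|$ and divide by $\eta n$. With probability at least $1-\delta'$,
$$\sigma\,\overline{\mathbb E}_\mu[w\Delta]\le2\eta C+\frac L{\eta n}=2\sqrt{\frac{2CL}n}.\tag{3}$$
Lemma 1(i) with $d=d_\pi$ gives $J(\pi)-\hat J(\pi)=H\,\overline{\mathbb E}_{d_\pi}[\Delta]$. Since $|\Delta|\le1$, we obtain
$$\sigma\big(J(\pi)-\hat J(\pi)\big)\le H\big(\varepsilon_{\mathcal W}+2\sqrt{2CL/n}\big).$$

Use $\sigma=+1$ for a fixed best policy $\pi^\circ\in\Pi$, and $\sigma=-1$ for all other policies. These $|\Pi|$ events hold together with probability at least $1-\delta$. If $\hat\pi=\pi^\circ$ there is nothing to prove. Otherwise, add the inequalities for $\pi^\circ$ and $\hat\pi$ and use $\hat J(\hat\pi)\ge\hat J(\pi^\circ)$. ∎

**Unknown second moments (Section 5.2).** With the grid of step sizes, the inequality in Eq. (3) holds for any fixed grid point, with $L'=L+\ln(2+\log_2n)$ in place of $L$. The claimed bound is trivial unless $CL'/n\le1/32$. In that case $\sqrt{L'/(2Cn)}\in[1/n,1]$, so some grid point is within a factor $\sqrt2$ of it. Using that point costs a factor of at most $(\sqrt2+1/\sqrt2)/2<1.07$.

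### Proof of Theorem 4

Note that $5\kappa\le19\sqrt{HD/n}$. The bounds are trivial if $\kappa>\frac12$, so assume $\kappa\le\frac12$. Then $\eta B\le1/26$, and the bets take values in $[-\frac12,\frac12]$. Put $\delta'=\delta/(4|\Pi||\mathcal U|)$.

Fix $\pi$ and drop it from the subscripts of $\bar d,\bar w,\ell$. Let $w=\sum_v\alpha_vv\le C$ attain the minimum in the definition of $\bar\varepsilon_{\mathcal W}$. Set
$$e_1=\mathbb E_\mu|w-\bar w|,\qquad e_2=\langle\ell,|w-\bar w|\rangle/C,$$
so that $e_1+e_2\le\bar\varepsilon_{\mathcal W}$.

In the run for $(\pi,U)$, all bets vanish on $U$. Hence $Q_t=0$ on $U$, and $\Delta_t\in[0,1]$ whenever $x_t\in U$. Define
$$A=\frac1n\sum_tw(x_t)\mathbf 1[x_t\in U]\Delta_t,\qquad\rho=\frac1n\sum_t\big(\tfrac C2-w(x_t)\big)\mathbf 1[x_t\in U]\Delta_t.$$
With $\bar Q=\frac1n\sum_tQ_t$, Lemma 1(i) gives
$$\frac{\hat J(\pi,U)-J(\pi)}H=\big(A-\overline{\mathbb E}_{\bar d}[\Delta]\big)+\langle\ell,\bar Q-Q^\pi\rangle+\rho.\tag{4}$$

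**Step 1: the first term of Eq. (4).** Fix a sign $\sigma$, and let
$$\xi_t=(\sigma-2\kappa Q_t(x_t))\Delta_t,\qquad Y_t=\eta w(x_t)(\xi_t-\eta B\xi_t^2).$$
Note that $|\xi_t|\le2|\Delta_t|\le2$.

If $x_t\notin U$, the inequalities $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$ and $v^2\le Bv$ give $Y_t\le\sum_v\alpha_v\ln(1+\eta v(x_t)\xi_t)$. If $x_t\in U$, then $Y_t\le\eta\sigma w(x_t)\Delta_t$. So Lemma 2 yields
$$\sum_tY_t\le\ln(2|\mathcal W|)+\eta\sigma nA.$$

Let $\lambda=B/C$. Since $|Y_t|\le\frac32\eta w(x_t)|\xi_t|$ and $w\le C$, we have $|\lambda Y_t|\le1$ and $\lambda Y_t^2\le\frac94\eta^2Bw(x_t)\xi_t^2$. We also have $\frac{13}4\eta B\xi_t^2\le\kappa\Delta_t^2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get
$$e^{-\lambda Y_t}\le1-\lambda\eta w(x_t)\big(\xi_t-\tfrac{13}4\eta B\xi_t^2\big)\le1-\lambda\eta w(x_t)\Big(\sigma\Delta_t-\kappa\big(\Delta_t^2+2Q_t(x_t)\Delta_t\big)\Big).$$
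Apply Lemma 9 and divide by $\lambda\eta n$. With probability at least $1-\delta'$,
$$\sigma\big(\overline{\mathbb E}_\mu[w\Delta]-A\big)\le\kappa\,\overline{\mathbb E}_\mu[w(\Delta^2+2Q\Delta)]+\frac{13D}{\kappa n}.$$

The last term equals $\kappa/H$. Replacing $\mu w$ by $\bar d$ changes each expectation by at most $e_1$. By Lemma 1(ii) and a union bound, with probability at least $1-\delta/2$, all pairs $(\pi,U)$ satisfy
$$\big|A-\overline{\mathbb E}_{\bar d}[\Delta]\big|\le2\kappa/H+2e_1.\tag{5}$$

In part (a), $\ell=0$ and $\rho=0$. Eqs. (4) and (5) then show that every estimate has error at most $2\kappa+2H\bar\varepsilon_{\mathcal W}$, which proves (a). The remaining steps concern (b).

**Step 2: a good stop set exists.** Draw $v_1,\dots,v_k$ independently according to $\alpha$, drawing the zero function with the remaining probability. Let $\tilde w$ be their average, and let $U=\{\tilde w\ge5C/8\}$.

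At a fixed $x$, each draw lies in $[0,B]$, with mean $w(x)$ and variance at most $BC$. By Bernstein's inequality, each of the two events $\pm(\tilde w(x)-w(x))\ge C/8$ has probability at most
$$\exp\Big(-\frac{kC^2/64}{2BC+BC/12}\Big)\le\frac1{2Cn}.$$
Hence the quantity
$$\sum_{x\notin U:\ w(x)\ge3C/4}\ell(x)+2\,\mathbb E_\mu\big[\mathbf 1_U(\tfrac C2-w)_+\big]$$
has expectation at most $(1+C)/(2Cn)\le1/n$. Fix a set $U_\pi\in\mathcal U_{\mathcal W}$, independent of the data, for which it is at most $1/n$.

Since $\bar w=C$ on the support of $\ell$, the $\ell$-mass of $\{w<3C/4\}$ is at most $4e_2$. Therefore
$$\sum_{x\notin U_\pi}\ell(x)+2\,\mathbb E_\mu\big[\mathbf 1_{U_\pi}(\tfrac C2-w)_+\big]\le4e_2+\frac1n.\tag{6}$$

**Step 3: two empirical averages.** A fixed function $f$ with values in $[0,C]$ satisfies $e^{f/C}\le1+2f/C$. By Lemma 9, with probability at least $1-\delta'$,
$$\frac1n\sum_tf(x_t)\le2\,\mathbb E_\mu f+\frac Dn.\tag{7}$$
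For each $\pi$, apply this to $f=\mathbf 1_{U_\pi}(\frac C2-w)_+$ and to $f=(w-\frac C2)_+$. These events and Eq. (5) hold together with probability at least $1-\delta$.

**Step 4: no policy is overestimated.** Take $U=U_\pi$ in Eq. (4). Since $\bar Q=0$ on $U_\pi$, the second term is at most $\sum_{x\notin U_\pi}\ell(x)$. The third term is at most the empirical mean of $\mathbf 1_{U_\pi}(\frac C2-w)_+$. By Eqs. (5)–(7),
$$\min_U\hat J(\pi,U)-J(\pi)\le2\kappa+4H\bar\varepsilon_{\mathcal W}+\frac{H(1+D)}n.\tag{8}$$

**Step 5: covered policies are not underestimated.** For every $U$, the second term of Eq. (4) is at least $-\|\ell\|_1$. By Eq. (7),
$$-\rho\le\frac1n\sum_t\big(w(x_t)-\tfrac C2\big)_+\le2\big\|(\bar d-\tfrac C2\mu)_+\big\|_1+2e_1+\frac Dn.$$
Since $\bar d=\min\{C\mu,\Phi_\pi\bar d\}$, we have, pointwise,
$$\ell+(\bar d-\tfrac C2\mu)_+=(\Phi_\pi\bar d-\tfrac C2\mu)_+\le(d_\pi-\tfrac C2\mu)_+.$$
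Together with Eq. (5), this gives
$$J(\pi)-\min_U\hat J(\pi,U)\le2\kappa+4H\bar\varepsilon_{\mathcal W}+2H\big\|(d_\pi-\tfrac C2\mu)_+\big\|_1+\frac{HD}n.\tag{9}$$

Add Eq. (9) for $\pi$ to Eq. (8) for $\hat\pi$, and use the definition of $\hat\pi$. Since $D\ge1$, we have $H(1+2D)/n\le\kappa^2\le\kappa$, which proves the inequality in (b). The order of $D$ follows from $|\mathcal U_{\mathcal W}|\le(|\mathcal W|+1)^k$. ∎

## B Lower Bounds

At states where no choice is described, all actions have the same effect. There, $\mu$ and all greedy policies use one fixed action, which we omit from the notation.

### Proof of Proposition 6

**Construction.** Let $d_0$ be uniform on states $s_1,\dots,s_m$, each with actions $\pm1$. Add two absorbing states, with values $1$ and $0$. For $\theta\in\{\pm1\}^m$, the pair $(s_i,a)$ has reward zero. It leads to the state of value $1$ with probability $(1+a\theta_i\beta)/2$, and to the other absorbing state otherwise. Let $\mathcal Q$ consist of the $2^m$ optimal Q-functions.

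The distribution $\mu$ spreads mass $\lambda\le\frac12$ evenly over the $2m$ decision pairs, and the rest evenly over the absorbing states. For each $\pi\in\Pi$ and each absorbing state $z$, let $\mathcal W$ contain
$$\frac2{H\lambda}\sum_i\mathbf 1_{(s_i,\pi(s_i))}+\frac{2\gamma}{1-\lambda}\mathbf 1_z.$$
The weight of $\pi$ is a convex combination of its two functions. Moreover,
$$C_{{\rm eff},\mathcal W}\le\frac2{H^2\lambda}+4,\qquad C_{\infty,\mathcal W}\le\max\Big\{\frac2{H\lambda},4\Big\}.$$
Take $\lambda=4/(H^2C)$ for (a) and $\lambda=2/(HC)$ for (b). Let $\beta=\min\{\frac12,\sqrt{m/(8n\lambda)}\}$.

**Analysis.** Flipping one $\theta_i$ changes the law of the data by a KL divergence of at most $4n\lambda\beta^2/m\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. So for uniform $\theta$, the variable $Z=\frac1m\sum_i\hat\pi(-\theta_i|s_i)\in[0,1]$ has mean at least $\frac14$. It follows that $\Pr(Z\ge\frac18)\ge\frac17$. The loss equals $\gamma\beta Z$, which proves both claims. ∎

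### Proof of Theorem 7

From Foster et al. [2022] we borrow the use of a planted set of states, together with an unobserved state that equalizes values. The new ingredient is a planted set whose indicator, on the support of the data, is a short signed combination of bounded functions.

**The MDPs.** Let $k\ge2$ be even, let $m=k^2$, and let $M$ be a positive integer. Their values are fixed below. The states are a root $o$, the points of the cube $\mathcal Y=\{\pm1\}^{m\times M}$, and absorbing states $z_+,z_-,z_0$.

An instance is indexed by $\theta\in\{\pm1\}$ and $I=(i_1,\dots,i_m)\in[M]^m$. Put $S_I(y)=\sum_jy_{j,i_j}$, and let $\nu_I^\pm$ be uniform on $\{S_I=\pm k\}$.

- The rewards at the absorbing states give $z_\pm$ the values $\frac12\pm\frac16$, and give $z_0$ the value $(1+\theta)/2$.
- Every $y\in\mathcal Y$ has reward $1/(2H)$. It leads to $z_\theta$ if $S_I(y)=k$. Otherwise it leads to $z_{-\theta}$ or $z_0$, with equal probability.
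- The root has reward zero. Action $+$ leads to a draw from $\nu_I^+$. Action $-$ leads to $z_+$ or $z_-$, with equal probability.
- The initial state is $o$ with probability $p=\min\{1,H/(8k)\}$, and $z_-$ otherwise.

Every cube state has value $\frac12+\gamma\theta/6$. Hence $Q^\star$ depends only on $\theta$, and we let $\mathcal Q$ contain its two possible values. The optimal action at the root is $\theta$, with gap $\gamma^2/6$. A policy that plays $-\theta$ with probability at least $\frac12$ therefore loses at least $p/48$.

**Data and weights.** Let $\mu$ give mass $1/(2C)$ to each root pair and mass $\frac12-\frac1C$ to each of $z_\pm$. On the cube, let $\mu=\frac1C(\frac13\nu_I^++\frac23\nu_I^-)$. The class $\mathcal W$ consists of five scaled indicators,
$$C\mathbf 1_{(o,+)},\quad C\mathbf 1_{(o,-)},\quad C\mathbf 1_{\mathcal Y},\quad 8\cdot\mathbf 1_{z_+},\quad 8\cdot\mathbf 1_{z_-},$$
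and the $mM$ functions $Cy_{j,i}\mathbf 1_{\mathcal Y}$. Their ranges and second moments are at most $C$.

No policy reaches $z_0$. On the support of $\mu$ in the cube, the policy that plays $-$ has weight zero, and the policy that plays $+$ has weight
$$\frac{3\gamma pC}H\mathbf 1[S_I=k]=\frac{3\gamma pC}{2H}\Big(1+\frac{S_I}k\Big).$$
The root needs coefficient $2p/H$, and the absorbing states need total coefficient at most $\frac12$. The absolute coefficients thus sum to at most
$$\frac pH\Big(2+\frac32+\frac{3k}2\Big)+\frac12\le\frac{4pk}H+\frac12\le1.$$
So both weights lie in $\mathrm{sp}(\mathcal W)$.

**The law of the data.** Call the dataset with the identities of its cube points erased the *skeleton*. A sampled cube state has a successor that is uniform on $\{z_+,z_-,z_0\}$, and the reward of $z_0$ is never observed. So the law of the skeleton does not depend on $(\theta,I)$.

Given the skeleton and $(\theta,I)$, its $n'$ cube points are independent. Each has law $\nu_I^+$ or $\nu_I^-$, with the sign determined by $\theta$ and the skeleton. Since $\mathbb En'\le2n/C$, we have $n'\le40n/C$ with probability at least $19/20$.

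Let $P_\theta$ be the law of the data when $I$ is uniform. Let $P_0$ have the same skeleton law, with independent uniform cube points.

**Overlap of two instances.** Let $b_j(u)$ be the probability that $j$ independent uniform signs sum to $u$. Stirling's formula gives $\max_ub_j(u)\le j^{-1/2}$ and $b_m(k)\ge c_1/k$, for a universal $c_1\in(0,1]$.

The density of $\nu_I^+$ relative to the uniform law is $F=\mathbf 1[S_I=k]/b_m(k)$. It is a symmetric function of $m$ signs. If $I$ and $I'$ agree in $K$ positions, the inner product of their densities is
$$\psi(K)=\mathbb E\big[\big(\mathbb E[F\mid\text{the first }K\text{ signs}]\big)^2\big].$$
By symmetry, the same holds for $\nu^-$. For $K>m/2$ we use $\psi(K)\le\|F\|_\infty\le k/c_1$.

For $K\le m/2$, let $G$ be the conditional expectation of $F$ given the first $m/2$ signs. It is symmetric, has mean one, and satisfies $0\le G\le\sqrt2/c_1$. Its Fourier coefficients $\hat G(T)$ depend only on $|T|$. Among the subsets of $[m/2]$ of a given positive size, the fraction contained in $[K]$ is at most $2K/m$. As in Dembo et al. [2001], it follows that
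$$\psi(K)=1+\sum_{\emptyset\ne T\subseteq[K]}\hat G(T)^2\le1+\frac{2K}m\mathrm{Var}(G)\le1+\frac{2\sqrt2K}{c_1m}.$$
Since $m\ge4$, both cases give $\psi(K)\le m^{c_2K/m}$ for a universal $c_2\ge1$.

For independent uniform $I$ and $I'$, the overlap $K$ is $\mathrm{Binomial}(m,1/M)$. So, conditionally on the skeleton,
$$1+\chi^2(P_\theta\|P_0)=\mathbb E\big[\psi(K)^{n'}\big]\le\exp\Big(\frac mM\,m^{c_2n'/m}\Big).\tag{10}$$

**Choice of parameters.** Set
$$c'=320c_2,\qquad\tau=\frac{c'n\ln(2n)}{C\ln N}.$$
The assumption on $N$ gives $\tau\le n$ and $N\ge2^{320}$. Let $k$ be the least positive even integer with $k^2\ge\tau$. Then
$$m\le4\max\{1,\tau\}\le(2n)^2\le N^{1/8}.$$
Let $M=\lfloor(N-5)/m\rfloor$, so that $|\mathcal W|\le N$ and $M\ge N^{3/4}$.

If $n'\le40n/C$, then $c_2n'\ln m/m\le\frac14\ln N$. Eq. (10) then gives $\chi^2\le\exp(N^{-3/8})-1\le1/100$, so the conditional total variation distance is at most $1/20$. Hence $\mathrm{TV}(P_\theta,P_0)\le1/10$ for both signs, and $\mathrm{TV}(P_+,P_-)\le1/5$.

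Consequently, for some $(\theta,I)$, with probability at least $2/5$ the output policy puts mass at least $\frac12$ on the action $-\theta$. Its loss is then at least
$$\frac p{48}\ge\frac1{768}\min\Big\{1,\frac H{\sqrt\tau}\Big\},$$
which is the claimed bound. ∎

### Proof of Proposition 8

Use the preceding construction with $C=32$ and $N=\lceil(2n)^{c'}\rceil$, but set $p=1$. The law of the data does not depend on $p$. So every algorithm has loss at least $1/48$ with probability at least $1/3$ on some instance.

Take $\mathcal Q=\{\mathbf 1_{(o,+)},\mathbf 1_{(o,-)}\}$, whose greedy policies include an optimal one. Keep only the five scaled indicators in $\mathcal W$.

No transition enters $o$, so $\mathcal TQ-Q=R-Q$ for both $Q\in\mathcal Q$. This function is constant on each of the five sets $\{(o,+)\}$, $\{(o,-)\}$, $\mathcal Y$, $\{z_+\}$ and $\{z_-\}$. These sets carry all the mass of $\mu$ and of $d_\pi$. For either policy, there is a combination $w$ of the five indicators such that $\mu w$ and $d_\pi$ give the same mass to each set. Its coefficients are nonnegative and sum to at most $3/H+\frac12\le1$. Hence $\varepsilon_{\mathcal Q,\mathcal W}=0$. ∎
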